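# Testing Linear Functions Over the Boolean Hypercube with a Reusable Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active tester for linearity receives a pool of $s$ random points of $\mathbb Z_2^n$, finds a few that sum to zero, and checks that their labels do too. Its analysis assumes that the function was fixed before the pool was drawn. We ask how many queries are needed if one pool must serve for all labellings at once, including those chosen after looking at it. Equivalently, we ask for the query complexity of locally testing a random binary linear code. For odd $q$, and for every rate $n/s$ bounded away from one, we show that testing with $q$ queries becomes possible when the number of zero-sum $q$-sets passes order $s$. If $s\ge n^2$, this takes at most three queries more than the size of the smallest zero-sum set. For polynomial pools, even values of $q$ have a different threshold. We also show that a random linear code with $s^t$ codewords needs exactly $\lfloor t\rfloor+2$ queries, which is the optimal form of a theorem of Kaufman and Sudan.

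**Keywords:** active property testing, linear functions, random linear codes, locally testable codes

## 1 Introduction

In *active* property testing [2], an algorithm is shown a pool of unlabelled random points and pays for the labels it requests. Mehrabian [15] gave an active tester for linear functions from $\mathbb Z_2^n$ to $\mathbb Z_2$. Each of its rounds draws a new pool and checks the labels on *relations*, that is, sets of pool points that sum to zero. He also found the asymptotic length of the shortest relation in a pool of polynomial size. No tester can use fewer queries than this length.

A data set, however, is often collected once, published, and then labelled many times by people who have seen it. A labeller who knows the pool also knows its short relations, and can try to satisfy them all with labels that are far from linear. This suggests a question: *how many extra queries does it cost to make the pool reusable?*

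Let $s$ be the size of the pool, let $d$ be the length of its shortest relation, and let
$$\mu_q:=\binom sq2^{-n}$$
be the expected number of relations of length $q$. Throughout, $n\to\infty$, the numbers $s$ and $q$ are functions of $n$, and $s\ge(1+\gamma)n$ for a constant $\gamma>0$. We write $\delta(f)$ for the distance of a labelling $f$ from linearity, measured on the pool.

Informally, $q$ queries *suffice* if, for almost every pool, some $q$-query tester rejects every far labelling with constant probability. They suffice *strongly* if the rejection probability is $\Omega(\min\{1,q\delta(f)\})$ even when only one label is wrong. They are *useless* if every tester has vanishing advantage. Our results are as follows.

**Theorem 1.** *Let $3\le q\le s/2$.*

*(a) If $\mu_q/s\to0$, then $q$ queries are useless.*

*(b) If $q$ is odd and $\mu_q/s\to\infty$, then $q$ queries suffice. More precisely, with probability $1-o(1)$, every labelling $f$ violates at least a fraction*
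$$\frac{1-\max\{0,1-2\delta(f)\}^{q-2}}2-o(1)$$
*of the relations of length $q$.*

*(c) If $q$ is odd and $\mu_q/s^2\to\infty$, then $q$ queries suffice strongly.*

Here $q$ may be anything from a constant to a constant fraction of $s$. It follows that reuse is almost free.

**Corollary 1.** *If $s\ge n^2$, then $d+3$ queries suffice and $d+5$ queries suffice strongly. For every $s\ge(1+\gamma)n$, $d+O(\log n)$ queries suffice strongly.*

For exponential pools we find the exact number of queries, whatever its parity.

**Theorem 2.** *Let $t\ge1$ be a fixed real number and let $s=\lceil2^{n/t}\rceil$. Then $\lfloor t\rfloor+2$ queries suffice strongly, and $\lfloor t\rfloor+1$ queries are useless.*

For polynomial pools parity matters. Relations of even length do not detect the constant function 1, which is why the tester in [15] uses two consecutive lengths. With a reusable pool this obstacle moves the threshold.

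**Theorem 3.** *Let $n^2\le s\le n^{O(1)}$ and let $q$ be even, with $4\le q\le s/2$.*

*(a) If $\mu_{q-2}/\log n\to\infty$, then $q$ queries suffice.*

*(b) If $\mu_{q-2}\to0$, then $q$ queries are useless.*

Thus an even $q$ can be useless when there are nearly $s^2/q^2$ relations of length $q$, which may be far more than $s$.

Section 2 gives the definitions and Section 3 discusses earlier work. The three theorems are proved in Sections 4, 5 and 6. Section 7 lists what remains open.

## 2 The Model

The *pool* is a sequence $X_1,\dots,X_s$ of independent uniform points of $\mathbb Z_2^n$. A *labelling* is a vector $f\in\mathbb Z_2^s$. We identify such vectors with subsets of $[s]$, and write $|f|$ for the Hamming weight and $\mathbf 1$ for the all-ones vector. For $A\subseteq[s]$ put $X_A=\sum_{i\in A}X_i$ and $f(A)=\sum_{i\in A}f_i\in\mathbb Z_2$.

The *linear* labellings are $c_a=(\langle a,X_i\rangle)_{i\in[s]}$ for $a\in\mathbb Z_2^n$. They form a random linear code, and
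$$\delta(f):=\min_a|f+c_a|/s .$$
A *relation* is a nonempty set $A$ with $X_A=0$, that is, a nonzero word of the dual code. The labelling $f$ *violates* it if $f(A)=1$. The set of relations of length $q$ is denoted by $\mathcal R_q$.

We write *whp* for "with probability $1-o(1)$ over the pool". All error terms are uniform in the labelling. Logarithms are natural unless a base is shown, and $n$ is assumed to be large.

**Definition 1 (Tester).** *A $q$-query tester is a randomized, possibly adaptive algorithm that sees the pool, reads at most $q$ coordinates of a labelling, and accepts or rejects. For a given pool, its $\varepsilon$-gap is*
$$\min_{f:\,\delta(f)=0}\mathbb P[\text{accept }f]-\max_{f:\,\delta(f)>\varepsilon}\mathbb P[\text{accept }f].$$

**Definition 2 (Testing with a reusable pool).**

- *We say $q$ queries* suffice *if there are a constant $\kappa>0$ and a $q$-query tester that always accepts linear labellings, such that whp every $f$ is rejected with probability at least $\kappa\min\{1,q\delta(f)\}-o(1)$.*
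- *They suffice* strongly *if this holds without the $o(1)$ term.*
- *They are* useless *if there is a constant $\varepsilon>0$ such that whp every $q$-query tester has $\varepsilon$-gap at most $o(1)$.*

Since $d$ is random, "$d+3$ queries suffice" means that $q$ queries suffice for some deterministic $q$ satisfying $q\le d+3$ whp.

*Remark 1.* Distance has to be measured on the pool, because a function chosen after the pool can behave arbitrarily elsewhere. For a function fixed in advance, Hoeffding's inequality shows that $\delta(f)$ is whp within $O(\sqrt{n/s})$ of its usual distance from linearity.

*Remark 2.* As is customary for locally testable codes, we count the queries of one round with constant soundness. Repeating the round on the same pool gives the usual error probability $1/3$. When $q\to\infty$ and $\varepsilon$ is fixed, two rounds of the test in Theorem 1(b) are enough. We do not consider running time.

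We will use three elementary facts.

**(F1)** If $A_1,\dots,A_j$ are linearly independent in $\mathbb Z_2^s$, then $X_{A_1},\dots,X_{A_j}$ are independent and uniform. This applies to any two distinct nonempty sets. So, in a fixed family of nonempty sets, the number with $X_A$ equal to a given point has variance at most its mean. In particular, $|\mathcal R_q|=(1+o(1))\mu_q$ whp if $\mu_q\to\infty$.

**(F2)** We have $\mu_k/\mu_{k-1}=(s-k+1)/k$. There is a constant $\alpha=\alpha(\gamma)>0$ such that this ratio is at least $1+\alpha$ for $k\le(\frac12-\alpha)s+1$, while $\mu_k\ge2^{\alpha s}$ for $(\frac12-\alpha)s\le k\le s/2$.

**(F3)** The *bias* of $g\in\mathbb Z_2^s$ is $b(g):=1-2|g|/s$. For uniform $g$ and $x\ge0$, we have $\mathbb P[b(g)\ge x]\le e^{-sx^2/2}$. By the entropy bound on Hamming balls, there is also a constant $\beta_0=\beta_0(\gamma)\in(\frac12,1)$ with
$$\mathbb P[\,|b(g)|\ge2\beta_0-1\,]\le2^{-n}e^{-\Omega(s)}.$$
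Each $c_a$ with $a\neq0$ is uniform, so whp
$$|b(c_a)|\le\eta:=2\sqrt{n/s}\quad\text{and}\quad|b(c_a)|<2\beta_0-1\qquad\text{for all }a\ne0 .$$
In that case, by the triangle inequality, each $f$ has at most one $a$ with $|b(f+c_a)|>\beta_0$.

## 3 Known Testers

When the whole hypercube may be queried, three queries suffice, by the theorem of Blum, Luby and Rubinfeld [6]. Fourier analysis gives the rejection bound of Theorem 1(b) in that setting; see [3] for $q=3$ and [4] for longer relations. Theorem 1 says that this bound survives on a random pool as soon as testing is possible at all, up to the critical window $\mu_q=\Theta(s)$.

For a function fixed before a polynomial pool is drawn, Mehrabian [15] and Alon, Hod and Weinstein [1] proved that the query complexity is $\Theta(n/\log n)$ for constant $\varepsilon$. These analyses average over the pool and give no guarantee for all labellings simultaneously.

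The closest results concern sparse codes. Building on Kaufman and Litsyn [11], Kaufman and Sudan [12] proved that a random linear code of length $s$ with $s^t$ codewords is locally testable with a number of queries depending only on $t$. Kopparty and Saraf [13] extended this to high error rates. Bogdanov, Chatterjee, Li and Vasudevan [7] recently used sums of $2\lceil n/\log_2(1/\beta)\rceil$ coordinates to tell close words from very far ones in any code of bias $\beta$.

These arguments use only the size of the code and the weights allowed for its codewords. They therefore apply to dual BCH codes, which have $(s+1)^t$ codewords, bias $O(t/\sqrt s)$, and no relation shorter than $2t+1$. So they cannot go below $2t+1$ queries for integer $t$. Theorem 2 gives $t+2$.

In additive combinatorics, Conlon and Gowers [8] considered a random subset of density $CN^{-2/3}(\log N)^{1/3}$ in an abelian group of order $N$. They proved that every function respecting all its additive quadruples is affine. Their transference method is designed for statements like Theorem 1(b) with $q$ fixed. Active testing needs $q$ of order $n/\log n$, and our proof is different.

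Our main tool is the exponential potential function of Guruswami, Håstad, Sudan and Zuckerman [9], developed by Li and Wootters [14] and by Jaber, Kumar and Zuckerman [10]. Those papers use it to count points in cosets. We apply it to a signed function, a truncated Krawtchouk polynomial, to capture the cancellation that arguments based on bias lose. Our lower bounds use the reduction to dual codewords of Ben-Sasson, Harsha and Raskhodnikova [5].

## 4 Testing with a Pool of Any Size

This section proves Theorem 1 and Corollary 1. The upper bounds use the following tester.

**Algorithm 1** Tester using relations of length $q$

```
Require: the pool, a length q, and query access to a labelling f
1: If there is no relation of length q, then accept.
2: Choose a relation A of length q uniformly at random.
3: If f(A) = 1, then reject; otherwise accept.
```

Linear labellings are always accepted. Let $\mathrm{rej}_q(f)$ be the probability that $f$ is rejected, and put
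$$\rho(f):=\begin{cases}\max\{0,\max_ab(f+c_a)\}=\max\{0,1-2\delta(f)\},&q\text{ odd},\\ \max_a|b(f+c_a)|=1-2\min\{\delta(f),\delta(f+\mathbf 1)\},&q\text{ even}.\end{cases}$$
All our upper bounds rest on the next lemma.

**Lemma 1.** *If $3\le q\le s/2$ and $\mu_q/s\to\infty$, then whp every $f$ satisfies*
$$\mathrm{rej}_q(f)\ge\tfrac12\bigl(1-\rho(f)^{q-2}\bigr)-o(1).$$

We postpone its proof to the end of the section. It gives Theorem 1(b) at once, since for $x\ge0$ and $q\ge3$,
$$\tfrac12\bigl(1-\max\{0,1-2x\}^{q-2}\bigr)\ge\tfrac12\bigl(1-e^{-2qx/3}\bigr)\ge\tfrac15\min\{1,qx\}.\tag{1}$$

*Proof (of Theorem 1(c)).* By part (b), we only need to consider $f$ with $x:=q\delta(f)\le1/4$. Adding a linear labelling, we may assume that $f$ is a set $F$ of size $xs/q$.

Let $G_{ij}$ be the number of relations in $\mathcal R_q$ containing both $i$ and $j$, allowing $i=j$. By (F1), $\sum_{i,j}\mathbf{Var}[G_{ij}]\le q^2\mu_q$. So, with probability at least $1-16s^2/\mu_q$, the matrix $G-\mathbf E[G]$ has Frobenius norm at most $q\mu_q/(4s)$. This event does not involve $F$.

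The indicator that an integer $k\ge0$ is odd is at least $k-k(k-1)$. Apply this with $k=|A\cap F|$ and sum over $A\in\mathcal R_q$. By Cauchy–Schwarz, the number of violated relations is at least
$$\sum_{i\in F}G_{ii}-\sum_{i,j\in F,\ i\ne j}G_{ij}\ \ge\ \mu_q(x-x^2)-|F|\frac{q\mu_q}{4s}\ \ge\ \frac{\mu_qx}2 .$$
Since $|\mathcal R_q|\le2\mu_q$ whp, we get $\mathrm{rej}_q(f)\ge x/4$. □

We turn to the lower bound, which follows the method of [5].

**Lemma 2.** *Fix a pool. Let $g$ be a random labelling with $\mathbb P[\delta(g)\le\varepsilon]\le\tau<1$. Suppose that for each $Q\subseteq[s]$ with $|Q|\le q$, the probability that $g$ violates some relation contained in $Q$ is at most $\tau$. Then every $q$-query tester has $\varepsilon$-gap at most $2\tau$.*

*Proof.* Let $a$ be uniform and independent of $g$. If $g$ violates no relation in $Q$, it agrees on $Q$ with a linear labelling. Given such a $g$, the labellings $g+c_a$ and $c_a$ have the same distribution on $Q$.

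Fix the tester's coins. Each leaf of the resulting decision tree is then reached by $g+c_a$ with at least $1-\tau$ times the probability that it is reached by $c_a$. Summing over accepting leaves and averaging over the coins gives
$$\mathbb P[\text{accept }g+c_a]\ge\mathbb P[\text{accept }c_a]-\tau.$$
Finally, $\delta(g+c_a)>\varepsilon$ except with probability $\tau$. □

**Lemma 3.** *If $\limsup\,(n+\mu_1+\dots+\mu_q)/s<1$, then $q$ queries are useless.*

*Proof.* By (F1) there is a constant $\zeta>0$ such that whp at most $(1-\zeta)s-n$ relations have length at most $q$. At least $2^{n+\zeta s}$ labellings satisfy all of them; let $g$ be a uniformly random one. For a small constant $\varepsilon$, at most $2^{n+\zeta s/2}$ labellings have $\delta\le\varepsilon$. Apply Lemma 2 with $\tau=2^{-\zeta s/2}$. □

If $q\le s/2$ and $\mu_q=o(s)$, then (F2) gives $\mu_1+\dots+\mu_q=O(\mu_q)$. So Lemma 3 proves Theorem 1(a).

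*Proof (of Corollary 1).* Let $q_0$ be the least $k\ge1$ with $\mu_k\ge1/\log n$. By (F2), the expected number of shorter relations is $o(1)$, so $d\ge q_0$ whp.

Suppose $s\ge n^2$. For $k=\lceil n/\log_2n\rceil$ we have $\binom sk\ge n^k$, so
$$\mu_{\lceil n/\log_2n\rceil}\ge1.\tag{2}$$
Hence $q_0=O(n/\log n)$, and $\mu_{k+2}/\mu_k=\Omega(s\log^2n)$ for $k\le q_0+2$. Theorem 1(b) therefore applies to the odd member of $\{q_0+2,q_0+3\}$, and Theorem 1(c) to the odd member of $\{q_0+4,q_0+5\}$.

If $s<n^2$, then (F2) gives an odd $q\le q_0+O(\log n)$ with $q\le s/2$ and $\mu_q\ge s^3$. Theorem 1(c) applies to it. □

It remains to prove Lemma 1. Define the normalized Krawtchouk polynomial
$$K(g):=\binom sq^{-1}\sum_{|A|=q}(-1)^{g(A)} .$$
For uniform $g$, orthogonality of characters gives $\mathbf E[K]=0$ and $\mathbf E[K^2]=\binom sq^{-1}$. The sum $\sum_a(-1)^{c_a(A)}$ equals $2^n$ if $X_A=0$ and vanishes otherwise. This yields the MacWilliams-type identity
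$$\sum_{a\in\mathbb Z_2^n}K(f+c_a)=\frac{|\mathcal R_q|}{\mu_q}\bigl(1-2\,\mathrm{rej}_q(f)\bigr).\tag{3}$$

We will show that the terms of small bias in (3) cancel, for all $f$ at once, and that there are few other terms. We first need pointwise bounds on $K$. The argument for part (a) below is due to Gopalan and Yehudayoff, and we follow the account in [16, Section 2].

**Lemma 4.** *Let $1\le q\le s/2$ and $b=b(g)$.*

*(a) We have $|K(g)|\le\bigl(b^2+\frac qs(1-b^2)\bigr)^{q/2}\le e^{-q(1-b^2)/4}$.*

*(b) If $b\ge0$, then $-s^{-1/5}\le K(g)\le b^q+s^{-1/5}$.*

*Proof.* (a) Put $y_i=(-1)^{g_i}$ and differentiate $\prod_i(z-y_i)$ exactly $s-q$ times. By Rolle's theorem, the result has $q$ real roots $z_1,\dots,z_q\in[-1,1]$. Comparing coefficients shows that the $z_j$ and the $y_i$ have the same first $q$ elementary symmetric means. The means of orders $q$, $1$ and $2$ give
$$K(g)=\prod_jz_j,\qquad\frac1q\sum_jz_j=b,\qquad\frac1q\sum_j(z_j-b)^2=\frac{q-1}{s-1}(1-b^2).\tag{4}$$
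The first inequality follows by applying the AM–GM inequality to the $z_j^2$. The second uses $q/s\le1/2$.

(b) Let $w=|g|\le s/2$; we may assume $w\ge1$. We have $1-b^2\ge2w/s$, so if $qw\ge s\log s$, then (a) gives $|K(g)|\le s^{-1/2}$.

Otherwise let $m=\min\{q,w\}$ and $M=\max\{q,w\}$. The value $K(g)$ is the mean of $(-1)^{|A\cap F|}$ over independent uniform sets of sizes $q$ and $w$, so it is symmetric in $q$ and $w$. By (4), it is a product of $m$ numbers $z_j\in[-1,1]$ with mean $b'=1-2M/s\ge0$, and
$$\sum_j(z_j-b')^2\le\frac{4m^2M}{s^2}\le\frac{4(s\log s)^{3/2}}{s^2}\le s^{-2/5}.$$
If some $z_j$ is negative, then $|K(g)|\le|z_j|\le|z_j-b'|\le s^{-1/5}$. If none is, the AM–GM and Bernoulli inequalities give $0\le K(g)\le(1-2M/s)^m\le(1-2w/s)^q=b^q$. □

The next lemma is the potential argument of [9, 14, 10], stated for signed functions.

**Lemma 5.** *Let $\varphi:\mathbb Z_2^s\to\mathbb R$ have mean zero, and let $v_1,\dots,v_h$ be independent and uniform in $\mathbb Z_2^s$. Put*
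$$\Phi(z)=\sum_{a\in\mathbb Z_2^h}\varphi\Bigl(z+\sum_ja_jv_j\Bigr),\qquad L=\log\mathbf E_z\bigl[e^{\Phi(z)}\bigr].$$
*Then $\mathbb P[L\ge x]\le2^h\log\mathbf E_z[e^{\varphi(z)}]/x$ for every $x>0$.*

*Proof.* Let $\Phi_0=\varphi$ and $\Phi_j(z)=\Phi_{j-1}(z)+\Phi_{j-1}(z+v_j)$, and let $L_j=\log\mathbf E_z[e^{\Phi_j(z)}]$. Each $\Phi_j$ has mean zero, so $L_j\ge0$. The points $z$ and $z+v_j$ are independent and uniform, so
$$\mathbf E\bigl[e^{L_j}\mid v_1,\dots,v_{j-1}\bigr]=e^{2L_{j-1}}.$$
Jensen's inequality gives $\mathbf E[L_j]\le2\,\mathbf E[L_{j-1}]$. Now apply Markov's inequality to $L=L_h$. □

Under the hypotheses of Lemma 1, set
$$T:=\min\{\log s,(\mu_q/s)^{1/3}\},\qquad\beta:=\begin{cases}\beta_0,&q>\log^2s,\\1/(8T),&q\le\log^2s.\end{cases}$$
Then $T\to\infty$. In the second case $2^n\le\binom sq\le s^q$, so $n=O(\log^3s)$. Let $K'(g)=K(g)$ if $|b(g)|\le\beta$, and let $K'(g)=0$ otherwise.

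**Lemma 6.** *Whp, every $f$ satisfies $\bigl|\sum_aK'(f+c_a)\bigr|\le3/T$.*

*Proof.* Let $\lambda=Ts$. We claim that, for uniform $g$,
$$\mathbb P[\,|b(g)|>\beta\,]\le2^{-n}/s\qquad\text{and}\qquad\mathbf E\bigl[e^{\lambda|K'|};\ \lambda|K'|>1\bigr]\le2^{-n},\tag{5}$$
where the second expectation is restricted to the indicated event. The first bound follows from (F3) in both cases.

If $q>\log^2s$, then Lemma 4(a) gives $|K'|\le e^{-(1-\beta_0^2)q/4}<1/\lambda$, so the event is empty.

Now let $q\le\log^2s$, and suppose $\lambda|K'(g)|>1$. Write $b=b(g)$. Lemma 4(a) gives $b^2+q/s\ge\lambda^{-2/q}\ge\lambda^{-2/3}$, and hence $b^2\ge s^{-0.7}$. Using the same lemma again, together with $|b|\le\beta$,
$$\lambda|K'(g)|\le\lambda|b|^q\Bigl(1+\frac q{sb^2}\Bigr)^{q/2}\le2\lambda\beta b^2=\frac{sb^2}4 .$$
Each of the $s+1$ possible values of $b$ has probability at most $e^{-sb^2/2}$. The expectation in (5) is therefore at most $(s+1)e^{-s^{0.3}/4}\le2^{-n}$. This proves the claim.

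Since $\mathbf E[K]=0$ and $|K|\le1$, (5) gives $|\mathbf E[K']|\le2^{-n}/s$. Take $\varphi=\pm\lambda(K'-\mathbf E[K'])$. The quantity $e^x-1-x$ is at most $x^2$ when $|x|\le1$, and is always at most $e^{|x|}$. Using $\log u\le u-1$, we get
$$\log\mathbf E[e^\varphi]\le\mathbf E\bigl[e^{\pm\lambda K'}-1\mp\lambda K'\bigr]\le\lambda^2\binom sq^{-1}+2^{-n}.$$

Apply Lemma 5 with $h=n$, where $v_j$ lists the $j$th coordinates of $X_1,\dots,X_s$. For each sign,
$$\mathbb P[L\ge s]\le T^2s/\mu_q+1/s=o(1).$$
If $L<s$, then $\max_f\Phi(f)\le L+s\log2<2s$. So whp every $f$ satisfies
$$\Bigl|\sum_aK'(f+c_a)\Bigr|\le\frac{2s}\lambda+2^n|\mathbf E[K']|\le\frac3T .\qquad\square$$

*Proof (of Lemma 1).* Assume that the conclusions of (F3) and Lemma 6 hold and that $|\mathcal R_q|=(1+o(1))\mu_q$. Given $f$, write $b_a=b(f+c_a)$ and $\Lambda=\{a:|b_a|>\beta\}$. We claim that
$$|\Lambda|=O(\log^2s)\qquad\text{and}\qquad\sum_{a\in\Lambda}b_a^2\le1+o(1).\tag{6}$$

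If $q>\log^2s$, then $|\Lambda|\le1$ by (F3), and (6) holds. Otherwise consider the unit vectors $s^{-1/2}(-1)^{c_a}\in\mathbb R^s$ for $a\in\Lambda$. Their pairwise inner products are at most $\eta$ in absolute value, so their Gram matrix has norm at most $1+\eta|\Lambda|$. The $b_a$ are their inner products with the unit vector $s^{-1/2}(-1)^f$. Hence
$$\beta^2|\Lambda|\le\sum_{a\in\Lambda}b_a^2\le1+\eta|\Lambda|.$$
Here $\eta=s^{-1/2+o(1)}$ and $\beta\ge1/(8\log s)$, so (6) follows.

Lemma 4(b) and the identity $K(g+\mathbf 1)=(-1)^qK(g)$ give
$$K(f+c_a)\le\rho(f)^{q-2}b_a^2+s^{-1/5}$$
for either parity of $q$ and either sign of $b_a$. By (6), the terms of (3) with $a\in\Lambda$ sum to at most $\rho(f)^{q-2}+o(1)$. The other terms sum to $o(1)$ by Lemma 6. Therefore $1-2\,\mathrm{rej}_q(f)\le\rho(f)^{q-2}+o(1)$. □

## 5 Testing with an Exponential Pool

We now prove Theorem 2. Put $k=\lfloor t\rfloor+1$, $q=k+1$ and $\sigma=k-t\in(0,1]$. Then $\mu_k=(1+o(1))s^\sigma/k!$ and $\mu_q=\Theta(s^{1+\sigma})$. Since $\mu_1+\dots+\mu_k\le(\frac12+o(1))s$, Lemma 3 shows that $k$ queries are useless.

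For the upper bound, Lemma 1 leaves two kinds of labellings: those very close to a linear labelling and, when $q$ is even, those very close to the complement of one. We handle both by self-correcting a single label through a tree of relations.

**Lemma 7.** *There is a constant $\kappa=\kappa(t)\in(0,\frac12)$ such that whp the following holds. For every $i\in[s]$ there is a distribution $\nu_i$ on $\mathcal R_q$ such that every labelling $e$ with $e_i=1$ and $|e|\le\kappa s$ satisfies $\mathbb P_{A\sim\nu_i}[e(A)=1]\ge\kappa$.*

We first deduce the theorem. Since $\mu_k\to\infty$, whp there is a relation $A_0$ of length $k$. Fix one.

**Algorithm 2** Tester for an exponential pool

```
Require: the pool, the relation A_0, the distributions ν_i, and query access to f
1: Choose A by one of the following four rules, each with probability 1/4:
     (i)   A is a uniform relation of length q;
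     (ii)  A is drawn from ν_i, where i is uniform in [s];
     (iii) A = A_0;
     (iv)  A is drawn from ν_i, where i is uniform in A_0.
2: If f(A) = 1, then reject; otherwise accept.
```

The tester makes at most $q$ queries and accepts all linear labellings. There are three cases.

- If $\delta(f)\le\kappa$, write $f=c_a+e$ with $|e|=\delta(f)s$. Rule (ii) rejects with probability at least $\kappa\delta(f)$.
- If $q$ is even and $f=c_a+\mathbf 1+e$ with $|e|\le\kappa s$, then $f(A_0)=1+e(A_0)$, and $f(A)=e(A)$ for $A\in\mathcal R_q$. Either rule (iii) rejects, or $e_i=1$ for some $i\in A_0$. In the latter case rule (iv) rejects with probability at least $\kappa/k$.
- Otherwise $\rho(f)\le1-2\kappa$, and rule (i) rejects with probability at least $\kappa-o(1)$ by Lemma 1.

So every $f$ is rejected with probability $\Omega(\delta(f))$. As $q$ is constant, this proves Theorem 2.

*Proof (of Lemma 7).* Let $r=\lceil3/\sigma\rceil$, $m=\lfloor(s-1)/r^2\rfloor$ and $D=\binom mk2^{-n}=\Theta(s^\sigma)$. Fix $i$. Before looking at the pool, choose $r^2$ disjoint $m$-subsets of $[s]\setminus\{i\}$ and divide them into $r$ groups of $r$ layers. Consider one group $V_1,\dots,V_r$, and put $V_0=\{i\}$.

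For $v\in V_{j-1}$, a *representation* of $v$ is a $k$-set $B\subseteq V_j$ with $X_B=X_v$. Call $v$ *poor* if it has fewer than $D/2$ representations. Grow a random tree whose nodes carry indices, starting from a root carrying $i$. A node of depth less than $r$ whose index is not poor picks a uniform representation $B$, and gets $k$ children carrying the elements of $B$. Other nodes get no children.

For a fixed pool, let $p_j(u)$ be the expected number of nodes of depth $j$ carrying $u\in V_j$. Then $\|p_j\|_1\le k^j$, and $p_j$ depends only on the pool points indexed by $V_0,\dots,V_j$.

Condition on the points indexed by $V_0,\dots,V_{j-1}$, and put $\pi_j(y)=\sum_{v\in V_{j-1}:\,X_v=y}p_{j-1}(v)$. For $u\in V_j$,
$$p_j(u)\le Z_u:=\frac2D\sum_{B\subseteq V_j,\ |B|=k,\ u\in B}\pi_j(X_B).$$
The sum has $kD2^n/m$ terms, which are pairwise independent by (F1). Hence
$$\mathbf E[Z_u]\le\frac{2k^j}m,\qquad\sum_{u\in V_j}\mathbf{Var}[Z_u]\le\frac{4k}D\|\pi_j\|_2^2 .$$
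Also, by Chebyshev's inequality, each $v\in V_{j-1}$ is poor with probability at most $4/D$. Two applications of Markov's inequality show that, with probability $1-O(D^{-1/2})$,
$$\|p_j\|_2\le\frac{2k^j}{\sqrt m}+D^{-1/4}\|\pi_j\|_2\qquad\text{and}\qquad\sum_{v\in V_{j-1}\text{ poor}}p_{j-1}(v)\le D^{-1/2}.\tag{7}$$

Call the group *good* if (7) holds for $j=1,\dots,r$. Given $X_i$, the $r$ groups are independent, so the probability that none is good is $O(D^{-r/2})=O(s^{-3/2})$. Thus whp every $i$ has a good group.

The probability that some point occurs $n$ times in the pool is at most $2^n\binom sn2^{-n^2}\le2^n/n!=o(1)$, because $s\le2^n$. If no point does, then $\|\pi_j\|_2\le\sqrt n\,\|p_{j-1}\|_2$. Since $\sqrt n\,D^{-1/4}\le s^{-\sigma/6}$ and $\|p_0\|_2=1$, iterating (7) in a good group gives
$$\|p_r\|_2\le C/\sqrt s$$
for a constant $C=C(t)$.

Define $\nu_i$ using a good group: grow the tree, pick a uniform internal node, and output $\{v\}\cup B$, where $v$ is its index and $B$ is its chosen representation. The root is internal by (7), and there are at most $k^r$ internal nodes.

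Suppose $e_i=1$ and $|e|\le\kappa s$. By Cauchy–Schwarz, some node of depth $r$ carries an index in $e$ with probability at most $\sum_{u\in e\cap V_r}p_r(u)\le C\sqrt\kappa$. Some node carries a poor index with probability at most $rD^{-1/2}$. For small $\kappa$, with probability at least $1/2$ neither happens.

In that case, take a deepest node whose index lies in $e$. It is internal, and none of its children's indices lies in $e$, so $e$ violates its relation. Hence $\mathbb P_{A\sim\nu_i}[e(A)=1]\ge1/(2k^r)$, which is at least $\kappa$ for small $\kappa$. □

## 6 Testing with a Polynomial Pool

In this section $n^2\le s\le n^{O(1)}$ and $q$ is even. Relations of length $q$ cannot tell $f$ from $f+\mathbf 1$. The issue is therefore whether a few changes to $\mathbf 1$ can satisfy the relations of length $q-1$. We begin with the upper bound in Theorem 3.

**Lemma 8.** *Let $D=\mu_{q-2}$. If $D/\log s\to\infty$, then whp every $i\in[s]$ lies in at most $2D$ relations of length $q-1$.*

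*Proof.* Let $N(y)$ be the number of $(q-2)$-sets $B$ with $X_B=y$, and let $\lambda=\sqrt{(\log s)/D}=o(1)$. We first show that whp
$$\mathbf E_y\bigl[e^{\lambda N(y)}\bigr]\le e^{3\lambda D/2},\tag{8}$$
where $y$ is uniform in $\mathbb Z_2^n$.

Whp the map $A\mapsto X_A$ is onto. Given this, its kernel is a uniform subspace of dimension $h=s-n$. Likewise, $h$ uniform vectors $v_1,\dots,v_h$ are linearly independent with probability $1-o(1)$, and then span a uniform subspace of that dimension. So we may couple them with the pool to form a basis of the kernel with probability $1-o(1)$.

Apply Lemma 5 with $\varphi=\lambda(I-\mathbf E[I])$, where $I$ is the indicator of having weight $q-2$. We have
$$2^h\log\mathbf E[e^\varphi]\le2^h\,\mathbf E[I]\,(e^\lambda-1-\lambda)\le\lambda^2D,$$
so $L<\lambda D/2$ with probability at least $1-2\lambda$. When the coupling succeeds, $\Phi(z)=\lambda(N(X_z)-D)$, and $X_z$ is uniform for uniform $z$. This proves (8).

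Let $N_i(y)$ count only the sets that avoid $i$. The number of relations of length $q-1$ through $i$ is $N_i(X_i)$. Inequality (8) implies the same inequality for $N_i$, and the latter event is independent of $X_i$. By Markov's inequality, the probability that (8) holds and $N_i(X_i)>2D$ is at most $e^{-\lambda D/2}=o(1/s)$. A union bound over $i$ finishes the proof. □

*Proof (of Theorem 3(a)).* Run Algorithm 1 with length $q$ or $q-1$, each with probability $1/2$. Lemma 1 applies to length $q$. Indeed, if $q\le n$, then $\mu_q\ge Ds^2/(4q^2)\ge Ds/4$, and if $q>n$, then $\mu_q\ge\mu_n\ge(n/2)^n$.

If $\delta(f+\mathbf 1)\ge1/(8q)$, then Lemma 1 and (1) give
$$\mathrm{rej}_q(f)\ge\tfrac15\min\{\tfrac18,q\delta(f)\}-o(1).$$
Otherwise $f=c_a+\mathbf 1+e$ with $|e|<s/(8q)$. By Lemma 8, the set $e$ meets at most $Ds/(4q)\le\mu_{q-1}/2$ relations of length $q-1$. Since $q-1$ is odd, $f$ violates all the others. So $\mathrm{rej}_{q-1}(f)\ge\frac12-o(1)$. □

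For the lower bound, assume $\mu_{q-2}\to0$. Theorem 1(a) covers those $n$ for which $\mu_q<1$, so we may also assume $\mu_q\ge1$. Then $q\ge n/\log_2s$, while (2) gives $q=O(n/\log n)$. Consequently
$$\log s=o(q),\qquad q^2=o(s),\qquad\mu_{q-1}=O(\mu_{q-2}\,s/q)=o(s/q),\qquad\mu_q\le s^2 .$$

Whp there is no relation of length at most $q-2$. In that case, distinct relations $A,B$ of length at most $q$ satisfy $|A\triangle B|\ge q-1$, and so
$$|A\cap B|\le(q+1)/2\qquad\text{and}\qquad|A\cup B|>q.\tag{9}$$
Put $\ell=q\sqrt{\mu_{q-2}}+\sqrt{q\log s}$, and note that $\ell=o(q)$.

**Lemma 9.** *Whp, every $B\in\mathcal R_{q-1}\cup\mathcal R_q$ has fewer than $\ell$ elements that lie in some relation of $\mathcal R_{q-1}\setminus\{B\}$.*

*Proof.* Suppose (9) holds and $B$ is a counterexample. Take a minimal family $A_1,\dots,A_j\in\mathcal R_{q-1}\setminus\{B\}$ covering at least $\ell$ elements of $B$. Each member covers an element of $B$ that no other member covers. By minimality and (9), together they cover fewer than $\ell+(q+1)/2<|B|$ elements of $B$. Hence $B,A_1,\dots,A_j$ are linearly independent.

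For a fixed set $B$ of size at most $q$ and a uniform $(q-1)$-set $A$,
$$\mathbf E\bigl[e^{|A\cap B|};\ A\cap B\ne\emptyset\bigr]\le\theta:=\sum_{k\ge1}e^k\binom qk\Bigl(\frac qs\Bigr)^k=O(q^2/s).$$
In the configuration above, every $A_i$ meets $B$ and $\sum_i|A_i\cap B|\ge\ell$. By (F1), the expected number of linearly independent configurations of relations with these properties is at most
$$(\mu_{q-1}+\mu_q)\,e^{-\ell}\sum_{j\ge1}\frac{(\mu_{q-1}\theta)^j}{j!}\le2s^2\exp\bigl(-\ell+O(q\mu_{q-2})\bigr)=o(1).\qquad\square$$

*Proof (of Theorem 3(b)).* Fix a pool that has no relation shorter than $q-1$, satisfies the conclusions of (F3) and Lemma 9, and has $|\mathcal R_{q-1}|\le s/q$. All of this holds whp.

From each $A\in\mathcal R_{q-1}$, choose uniformly one of its elements that lie in no other member of $\mathcal R_{q-1}$. There are at least $q-1-\ell$ such elements. Let $e$ be the set of chosen elements and let $g=\mathbf 1+e$. Then
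$$\delta(g)\ge(1-\eta)/2-1/q=\tfrac12-o(1).$$

Each $A\in\mathcal R_{q-1}$ has odd length and meets $e$ exactly once, so $g(A)=0$. A relation $B\in\mathcal R_q$ is violated only if it meets $e$. By Lemma 9, this has probability at most $\ell/(q-1-\ell)=o(1)$. By (9), a set of at most $q$ indices contains at most one relation. Lemma 2 now applies with $\tau=o(1)$ and any constant $\varepsilon<1/2$. □

*Remark 3.* For these pool sizes, at most one value of $q$ is left undecided. Let $q^*$ be the least $q\ge3$ that is either odd with $\mu_q\ge s\log n$, or even with $\mu_{q-2}\ge\log^2n$. Then $q^*=\Theta(n/\log n)$, and $q^*$ queries suffice by Theorems 1(b) and 3(a). Since $q^*-1$ fails its condition, the ratio in (F2) gives $\mu_{q^*-2}=o(s)$ for either parity. So $q^*-2$ queries are useless.

## 7 Future Work

Two windows remain open: $\mu_q=\Theta(s)$ in Theorem 1, beyond the part covered by Lemma 3, and $\mu_{q-2}$ between a constant and $\log n$ in Theorem 3. The condition in Theorem 1(c) is not optimal, as Theorem 2 shows. We conjecture that, for odd $q$, strong testing is possible once $\mu_q$ is much larger than $s+(s\log s)/q$. The second term is the order of the number of random $q$-sets needed to cover the pool.

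Lemma 5 uses the fact that a line in $\mathbb Z_2^s$ has two points, so that pairwise independence along it is full independence. Extending Theorem 1 to other fields or groups, with $q$ growing, seems to need another idea.
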